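\documentclass{article}
\usepackage[left=1in,top=1in,right=1in,bottom=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hr}{h^{\mathrm{rct}}}
\newcommand{\Vf}{V_{\mathrm{full}}}
\newcommand{\Vb}{V_{\mathrm{bal}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Every Complexity Constraint Has an Efficiency Bound:\\ Linearizing Minimax Estimators for Trials Augmented with Real-World Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a randomized controlled trial can gain from real-world data whose bias is simple but arbitrarily large. Simple may mean few basis functions, low rank, few trees, or a small value of any other subadditive measure of complexity. Such models are typically not convex, and we develop an efficiency theory that covers all of them. Conditionally on the design, take any estimator of the average treatment effect with maximal mean squared error $R$ at complexity $Ks$. We convert it into an estimator whose error at complexity $s$ is a fixed weighted sum of the outcome residuals, with variance at most $(1+O(K^{-1/2}))R$, plus a remainder of mean square $O(K^{-1/2}R)$. The constants do not depend on the sample size, the dimension, the design or the model, and the residuals may have unknown sub-Gaussian distributions. It follows that each order of complexity has an exact efficiency bound, attained by a uniformly asymptotically linear estimator with asymptotically unique weights. The same bound limits the power of every valid test and the accuracy of every estimator, and it is determined by minimax rates alone. No oracle model, model selection or condition on the Gram matrix is involved. As an application, a bound on the rank of the bias gives no first-order gain once that bound tends to infinity, however slowly.
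\end{abstract}

\section{Introduction}
Regulators and sponsors would like to use real-world data (RWD) to make randomized controlled trials (RCTs) smaller. The obstacle is that patients outside a trial can have different outcomes from similar patients inside it. If nothing is assumed about this bias, strict control of the type I error typically leaves no room for a gain in power \cite{kopp}. Many borrowing methods therefore rely on the bias being small, which is hard to defend when the two sources differ in adherence, calendar time or outcome measurement.

Van der Laan, Qiu, Tarp and van der Laan \cite{atmle} proposed another principle: what should matter is the complexity of the bias function, whatever its magnitude. They write the average treatment effect (ATE) as a pooled estimand minus a bias estimand, and their adaptive targeted maximum likelihood estimator (A-TMLE) learns a working model for each. At a fixed distribution, and under conditions on the learned models, it behaves as if an oracle model were known. They leave open how much gain can be expected, and how to guard against too small a working model without losing that gain.

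A trialist needs an answer that holds uniformly over all biases of a declared complexity. Existing theory does not supply one in general, because the simple biases do not form a linear space or a convex set. Their linear span may contain every bias, which suggests that there is no gain. The oracle model may be tiny, which suggests that there is almost full gain. Each suggestion can be wrong. It is not even clear that an optimal estimator should be approximately normal, since the natural candidates select or threshold.

We show that an efficiency bound and an efficient estimator exist for every subadditive notion of complexity. Let $\psi$ be the ATE, let $\eps$ be the vector of standardized outcome residuals, and suppose some estimator has mean squared error at most $R$ whenever the complexity is at most $Ks$. For $K$ large, Theorem \ref{thm:main} gives a vector $h$ and an estimator $T$ such that, whenever the complexity is at most $s$,
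\[
E\{T-\psi-\ip{h}{\eps}\}^2\le \frac{CR}{\sqrt K},\qquad \|h\|^2\le \frac{R}{1-K^{-1/2}}.
\]
The vector $h$ does not depend on the unknown regression function or on the law of the residuals, and $C$ depends only on their sub-Gaussian constant. The result holds for any linear functional in any fixed-design regression model.

This has three consequences. First, when complexity is specified by its order, the minimax risk is attained, with its exact constant, by a uniformly asymptotically linear estimator. The decomposition strategy of \cite{atmle} therefore loses nothing, provided the pooled estimand is chosen well. Second, Wald inference based on this estimator is uniformly valid, and no other test guarantees more power (Theorem \ref{thm:eff}). Third, the gain over the trial has an exact description. It is the squared length of the projection of the trial's weights onto the contrasts that can be estimated faster than $n^{-1/2}$. Which contrasts these are is a question about rates, so bounds that are sharp only up to constants determine the exact efficiency bound.

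The construction uses the given estimator as a black box. One of its ingredients comes from the minimax theorem, so it is an existence result, and we make no claim about computation.

\subsection{Related work}
A-TMLE is an instance of adaptive debiased machine learning \cite{adml}, whose guarantees for the original parameter are pointwise, or locally uniform within the oracle model. Oracle properties of this kind need not hold uniformly \cite{leeb}. Karim \cite{karim} maps the gain of A-TMLE by simulation and by a variance identity, and finds that a large bias can remove the gain even when it is simple. Yao and Yin \cite{yao} study minimax adaptation when the bias lies in a known finite-dimensional space up to a local perturbation in a Hilbert ball.

Exact efficiency theory for linear tangent spaces and convex tangent cones is classical \cite[Ch.~25]{vdv}. For convex classes and Gaussian noise, Donoho \cite{donoho} shows that affine estimators are within a factor $1.25$ of minimax, and Armstrong and Koles\'ar \cite{ak} derive optimal confidence intervals. For nonconvex classes, the results we know concern rates or particular models. Cai and Low \cite{cailow} bound the minimax risk over finite unions of convex sets and show that linear estimators can fail badly. Rates under sparsity are given in \cite{cct,xie}. Van de Geer \cite{vdg} shows that sparsity can lower the variance of a debiased estimator, proves efficiency in special cases, and describes the problem for general designs as ambitious. Efficiency in low-rank models is established in \cite{chlz} under incoherence and strong singular values. We know of no earlier result showing that a minimax estimator over a general nonconvex class can be taken to be asymptotically linear.

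The proof builds on familiar ideas. Averaging over shifts comes from the Hunt--Stein theorem \cite{lehmann}, although here the shifts do not form a group. The variance bounds use the Hoeffding decomposition as in \cite{efron}. Averaging also produces linear maps from nonlinear ones in Banach space theory \cite{linden}. The closest result in spirit may be that streaming algorithms can be replaced by linear sketches \cite{lnw}.

\subsection{Organization of the article}
Section \ref{sec:problem} defines the model and the target. Section \ref{sec:decomp} extends the decomposition into a pooled estimand and a bias estimand to general weights. Section \ref{sec:construct} constructs the estimator and proves the finite sample theorem. Section \ref{sec:eff} derives the efficiency theory, and Section \ref{sec:examples} applies the finite sample theorem to low-rank and sparse bias. Section \ref{sec:discussion} discusses limitations. Proofs of lemmas are collected in Appendix A.

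\section{The Estimation Problem}\label{sec:problem}
For $i=1,\ldots,n$ we observe a trial indicator $S_i\in\{0,1\}$, covariates $W_i$, a treatment $A_i\in\{0,1\}$ and an outcome $Y_i$. The outcome regression is $Q(s,w,a)=E(Y\mid S=s,W=w,A=a)$, and the bias function is $\tau_S(w,a)=Q(1,w,a)-Q(0,w,a)$. We condition on the design $(S_i,W_i,A_i)_{i\le n}$, so all weights and estimators may depend on it.

Let $\sigma_i>0$ be a known upper bound on the conditional standard deviation of $Y_i$, and put $X_i=Y_i/\sigma_i$. Then
\[
X=\mu(Q)+\eps\in\RR^n,\qquad \mu(Q)_i=Q(S_i,W_i,A_i)/\sigma_i .
\]
We write $\|\cdot\|$ for the Euclidean norm. The standard normal density, distribution function and quantiles are $\phi$, $\Phi$ and $z_q$. The symbol $\xi$ denotes an $N(0,I_n)$ vector independent of everything else.

\subsection{Statistical model}
The regression function belongs to one of a family of classes $\cQ_1,\cQ_2,\ldots$, and the law $F$ of $\eps$ belongs to a class $\cE$. Fix $\kappa\ge1$. We assume the following.
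\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} Each $\cQ_K$ is nonempty, $t\cQ_K\subset\cQ_K$ for $t\in[0,1]$, and $\cQ_K+\cQ_L\subset\cQ_{K+L}$ (subadditive complexity).
\item\label{A2} $\cE$ is the set of all product laws with $E\eps_i=0$, $E\eps_i^2\le1$ and $E\exp(u\eps_i)\le\exp(\kappa^2u^2/2)$ for all $u$; or its subset with $E\eps_i^2=1$; or the single law $N(0,I_n)$ (sub-Gaussian residuals).
\end{enumerate}

Assumption \ref{A1} holds for $\cQ_K=\{Q:c(Q)\le Ks\}$ whenever $c(0)=0$, $c(tQ)\le c(Q)$ for $t\in[0,1]$, and $c(Q+Q')\le c(Q)+c(Q')$. For example, $c(Q)$ may be the number of highly adaptive lasso (HAL) basis functions needed to represent $\tau_S$. It may also be the number of trees, neurons or relevant covariates in $\tau_S$, or the rank of a table of biases. None of these restricts the magnitude of the bias. One can add to $c$ any seminorm, such as a variation norm of the trial regression $Q(1,\cdot,\cdot)$. The assumption also holds for the $K$-fold sums of an arbitrary set that is star-shaped about zero.

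Each class in \ref{A2} contains $N(0,I_n)$ and has the following closure property: if $\eps^1,\ldots,\eps^m$ are independent with laws in $\cE$ and $\sum_kc_k^2=1$, then the law of $\sum_kc_k\eps^k$ is in $\cE$. The first class includes bounded outcomes, for a suitable $\kappa$.

\subsection{Statistical estimand}
Our target is the trial's conditional treatment effect averaged over the pooled sample,
\[
\psi(Q)=\frac1n\sum_{i=1}^n\{Q(1,W_i,1)-Q(1,W_i,0)\}.
\]
It differs from the population estimand of \cite{atmle} by a centered average of a function of the covariates, which does not involve the outcomes. Sections \ref{sec:decomp} and \ref{sec:construct} use only that $\mu$ and $\psi$ are linear maps.

For $\theta=(Q,F)$ write $\|Z\|_\theta=(E_\theta Z^2)^{1/2}$. The minimax risk over all estimators is
\[
R(K)=\inf_T\sup_{\theta\in\cQ_K\times\cE}\|T(X)-\psi(Q)\|_\theta^2 .
\]
It is nondecreasing in $K$, because $0\in\cQ_1$.

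\section{Decomposition of the Target Estimand with General Pooling Weights}\label{sec:decomp}
Every weight vector $h\in\RR^n$ defines a pooled estimand $\ip{h}{\mu(Q)}$, which $\ip hX$ estimates without bias. The corresponding bias estimand is
\[
b_h(Q)=\ip{h}{\mu(Q)}-\psi(Q).
\]
We measure the difficulty of estimating it by
\[
r(h)=\inf_{\hat b}\sup_{\theta\in\cQ_1\times\cE}\|\hat b(X)-b_h(Q)\|_\theta .
\]

\begin{lemma}\label{lem:decomp}
For every $h$,
\[
r(h)=\inf_T\sup_{\theta\in\cQ_1\times\cE}\|T(X)-\psi(Q)-\ip h\eps\|_\theta ,\qquad\text{and}\qquad \sqrt{R(1)}\le\|h\|+r(h).
\]
\end{lemma}
\begin{proof}
The relation $T=\ip hX-\hat b$ is a bijection between estimators, and it gives $T-\psi-\ip h\eps=b_h-\hat b$. The inequality follows from $\|\ip h\eps\|_\theta\le\|h\|$.
\end{proof}

This suggests choosing the shortest weights whose bias estimand can be estimated almost perfectly:
\[
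V(\eta)=\inf\{\|h\|^2:r(h)\le\eta\}.
\]
For small $\eta$ this looks restrictive. It excludes estimators that trade a nonnegligible bias against variance, and estimators whose influence function changes with $Q$. We show next that, up to an enlargement of the class, such estimators have no advantage.

\section{Ingredients for Constructing a Linearized Estimator: Dilution, Decoys and Averaging}\label{sec:construct}
Fix an integer $K\ge16\kappa^2$, a number $\delta\in(0,1/2]$, and a measurable $f:\RR^n\to\RR$ with
\begin{equation}\label{eq:f}
\sup_{\theta\in\cQ_K\times\cE}\|f(X)-\psi(Q)\|_\theta^2\le R .
\end{equation}
We will apply $f$ to a mixture of the real data, $K-1$ simulated data sets and Gaussian noise. We call the simulated data sets decoys.

\subsection{Diluting the data}
Put $t=\sqrt{\delta/K}$ and $v=\sqrt{1-\delta}$, so that $Kt^2+v^2=1$. Let $\Theta=\cQ_1\times\cE$ and $\theta^\circ=(0,N(0,I_n))$. For a list $\bt=(\theta_1,\ldots,\theta_K)\in\Theta^K$, with $\theta_k=(Q_k,F_k)$, draw independent data vectors $X^k$ from $\theta_k$ and set
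\[
X_{\bt}=t(X^1+\cdots+X^K)+v\xi .
\]
By \ref{A1} and \ref{A2}, this is a data vector with regression function $\sum_ktQ_k\in\cQ_K$ and residual law in $\cE$. Define the bias and the mean gradient of $f$ by
\[
B(\bt)=Ef(X_{\bt})-t\sum_{k=1}^K\psi(Q_k),\qquad H(\bt)=v^{-1}E\{f(X_{\bt})\,\xi\}.
\]
Both are symmetric functions of the list. By \eqref{eq:f} and Bessel's inequality for the orthonormal variables $\xi_1,\ldots,\xi_n$,
\begin{equation}\label{eq:BH}
|B(\bt)|\le\sqrt R,\qquad \|H(\bt)\|^2\le R/(1-\delta).
\end{equation}

For a list of decoys $\nu=(\theta_2,\ldots,\theta_K)$, let $U_\nu=t(X^2+\cdots+X^K)$ and define
\[
G_\nu(x)=t^{-1}\left\{Ef(tx+U_\nu+v\xi)-Ef(X_{(\theta^\circ,\nu)})\right\},\qquad x\in\RR^n .
\]

\begin{lemma}\label{lem:compact}
The functions $G_\nu$, $\nu\in\Theta^{K-1}$, are well defined. They are uniformly bounded and equicontinuous on every compact set.
\end{lemma}

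The proof is in Appendix A. When the real data are drawn from $\theta=(Q,F)\in\Theta$, the definition of $B$ gives
\begin{equation}\label{eq:mean}
E_\theta G_\nu(X)=\psi(Q)+t^{-1}\{B(\theta,\nu)-B(\theta^\circ,\nu)\}.
\end{equation}

\subsection{Dilution makes the error linear}
The vector $t\eps$ can have length of order $t\sqrt n$, so a Taylor expansion of $G_\nu$ is of no use. The next inequality replaces it and is free of the dimension.

\begin{lemma}\label{lem:linear}
Let the law of $\eps$ be in $\cE$ and let $0<\rho\le1/(4\kappa)$. If $g=g(\rho\eps+\xi)$ has finite variance, then
\[
E\left\{E(g\mid\eps)-Eg-\rho\ip{E(g\xi)}{\eps}\right\}^2\le40\,\kappa^4\rho^4\Var(g).
\]
\end{lemma}

The proof is in Appendix A. Apply the lemma conditionally on $U_\nu$ to $g(z)=f(t\mu(Q)+U_\nu+vz)$, with $\rho=t/v\le K^{-1/2}$. Average over $U_\nu$ using Jensen's inequality, and divide by $t$. Since $v^2\ge1/2$, we obtain
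\begin{equation}\label{eq:lin}
\|G_\nu(X)-E_\theta G_\nu(X)-\ip{H(\theta,\nu)}{\eps}\|_\theta\le\sqrt{40}\,\kappa^2\frac{t}{v^2}\sqrt R\le13\kappa^2t\sqrt R .
\end{equation}

\subsection{Decoys remove the dependence on the true distribution}
Two difficulties remain. The bias in \eqref{eq:mean} has been multiplied by $1/t$, and the weights in \eqref{eq:lin} depend on $\theta$. Suppose that $\theta$ were drawn from a known prior. We could then draw the decoys from the same prior. The real data would be one of many exchangeable inputs, and could have little effect on the bounded functions $B$ and $H$. The minimax theorem turns this observation into a single distribution of decoys that works for all $\theta$ in a finite set.

\begin{lemma}\label{lem:decoy}
For every finite $\Theta_0\subset\Theta$ there are a finitely supported distribution $\lambda$ on $\Theta^{K-1}$ and a vector $h$ in the convex hull of $H(\Theta^K)$ such that, for all $\theta\in\Theta_0$,
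\[
\frac1t\left|\int\{B(\theta,\nu)-B(\theta^\circ,\nu)\}\,d\lambda(\nu)\right|+\left\|\int H(\theta,\nu)\,d\lambda(\nu)-h\right\|\le\frac{8\sqrt R}{tK}+\sqrt{\frac{8R}{K}} .
\]
\end{lemma}

The proof is in Appendix A. The bias decreases like $1/K$, which outweighs the factor $1/t=\sqrt{K/\delta}$. The bound does not depend on the size of $\Theta_0$.

\subsection{The linearized estimator}
Let $T=\int G_\nu\,d\lambda(\nu)$, with $\lambda$ and $h$ from Lemma \ref{lem:decoy}. By \eqref{eq:mean}, \eqref{eq:lin} and the triangle inequality, for every $\theta\in\Theta_0$,
\begin{equation}\label{eq:total}
\|T(X)-\psi(Q)-\ip h\eps\|_\theta\le\left(8+\sqrt{8\delta}+13\kappa^2\delta\right)\sqrt{\frac R{\delta K}}\le17\kappa^2\sqrt{\frac R{\delta K}} .
\end{equation}

It remains to pass from $\Theta_0$ to $\Theta$. Let $\mathcal G$ be the closed convex hull of the $G_\nu$ under locally uniform convergence. It is compact by Lemma \ref{lem:compact} and the Arzel\`a--Ascoli theorem. Let $\mathcal H$ be the closed convex hull of $H(\Theta^K)$, which is compact by \eqref{eq:BH}. For each $\theta$, Fatou's lemma shows that the pairs $(T,h)\in\mathcal G\times\mathcal H$ satisfying the final bound in \eqref{eq:total} form a closed set. Any finitely many of these sets intersect, so all of them do. Together with \eqref{eq:BH} and Lemma \ref{lem:decomp}, this proves our main theorem.

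\begin{theorem}\label{thm:main}
Let $\mu$ and $\psi$ be any linear maps, and assume \ref{A1} and \ref{A2}. Let $K\ge16\kappa^2$ be an integer and $\delta\in(0,1/2]$.

\noindent{\bf Linearization:} If $f$ has mean squared error at most $R$ on $\cQ_K\times\cE$, then there are an estimator $T$ and a vector $h\in\RR^n$ with
\[
\|h\|^2\le\frac R{1-\delta},\qquad \sup_{\theta\in\cQ_1\times\cE}\|T(X)-\psi(Q)-\ip h\eps\|_\theta\le17\kappa^2\sqrt{\frac R{\delta K}} .
\]
The vector $h$ lies in the closed convex hull of the mean gradients $H(\bt)$ of $f$.

\noindent{\bf Minimax risk:} For every $\eta>17\kappa^2\sqrt{R(K)/(\delta K)}$,
\begin{equation}\label{eq:sandwich}
\sqrt{R(1)}-\eta\ \le\ \sqrt{V(\eta)}\ \le\ \sqrt{R(K)/(1-\delta)} .
\end{equation}
\end{theorem}

For each $L$, the family $(\cQ_{LK})_{K\ge1}$ also satisfies \ref{A1}, so the theorem applies at every level of complexity. We make three remarks.

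{\bf Rates determine constants:} Suppose $r$ is known only up to a factor, so that $N(h)/C\le r(h)\le CN(h)$ for an explicit function $N$. Then \eqref{eq:sandwich} holds for the explicit quantity $\inf\{\|h\|^2:N(h)\le C\eta\}$ in place of $V(\eta)$, with $C^2\eta$ in place of $\eta$ on the left. The factor $C$ enters only the error term.

{\bf The enlargement is needed:} Take one Gaussian observation with mean $Q\in\cQ_K=[-K,K]$, and $\psi(Q)=Q$. Then $r(h)=|1-h|\sqrt{R(1)}$, so $V(\eta)\to1$ as $\eta\to0$, whereas $R(K)<1$ for every $K$.

{\bf The enlargement matters at few scales:} Suppose $0<\bar R=\sup_KR(K)<\infty$. Fix $\gamma\in(0,1)$ and let $k=\lceil\log_2(1200\kappa^4/\gamma^2)\rceil$. The increments $R(2^{j+k})-R(2^j)$, $j\ge0$, sum to at most $k\bar R$, so at most $2k/\gamma$ of them exceed $\gamma\bar R/2$. For every other $j$, apply Theorem \ref{thm:main} at level $2^j$ with $K=2^k$ and $\delta=\gamma/4$. It gives weights with $\|h\|^2\le R(2^j)+\gamma\bar R$ and a remainder of mean square at most $\gamma\bar R$ on the same class $\cQ_{2^j}$. The number of exceptional scales is bounded independently of $n$ and of the model.

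\section{Asymptotic Efficiency of the Linearized Estimator}\label{sec:eff}
We now let $n\to\infty$ with $\kappa$ fixed. The design and the classes may change with $n$, and we write $R_n(K)$ for the minimax risk. Requiring a property on each $\cQ_K=\{c(Q)\le Ks_n\}$ amounts to assuming that the complexity is $O(s_n)$. Let $Q^e(s,w,a)=a$ and $\be=\mu(Q^e)$. Adding $Q^e$ to $Q$ raises $\psi$ by one and leaves the bias function unchanged. We use three further assumptions.
\begin{enumerate}[label=\textbf{A\arabic*},start=3]
\item\label{A3} The $\sigma_i$ lie between two positive constants. There are weights $\hr$, zero outside the trial, such that $n\|\hr\|^2$ is bounded and $\sup_{Q\in\cQ_K}|b_{\hr}(Q)|=o(n^{-1/2})$ for each $K$ (the trial alone gives a root-$n$ estimator).
\item\label{A4} $\cQ_K+\RR Q^e=\cQ_K$ for each $K$ (a constant treatment effect is unrestricted).
\item\label{A5} For a constant $c_0>0$ and each $i$, there is $Q^i\in\cQ_1$ with $\psi(Q^i)=0$ such that $\mu(Q^i)$ is $c_0$ times the $i$th unit vector (single means can be perturbed).
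\end{enumerate}
Assumption \ref{A5} is needed only for the central limit theorem. The next lemma checks these assumptions when the trial regression is in the nonparametric HAL class, whatever the model for the bias.

\begin{lemma}\label{lem:hal}
Let $(S_i,W_i,A_i)$ be independent draws from a fixed law under which $W\in[0,1]^d$ has no atoms and $P(S=1,A=a\mid W)$ is bounded away from zero for $a=0,1$. Let the $\sigma_i$ lie between two positive constants, and fix $M>0$. Let $\cQ_K$ consist of the functions
\[
Q(s,w,a)=m(w,a)+\beta a-(1-s)\tau(w,a),
\]
where $\beta\in\RR$, each $m(\cdot,a)$ is c\`adl\`ag with sectional variation norm at most $KM$, and $\tau\in\mathcal T_K$ for any family $(\mathcal T_K)$ satisfying \ref{A1}. Then \ref{A1} and \ref{A4} hold, \ref{A5} holds almost surely, and \ref{A3} holds in probability over the design.
\end{lemma}

The proof is in Appendix A. In this setting every subsequence has a further subsequence along which all the assumptions hold for almost every design.

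Call an estimator $T$ \emph{uniformly asymptotically linear} with weights $h$ if $n\|h\|^2$ is bounded and, for each $K$,
\[
\sup_{\theta\in\cQ_K\times\cE}\sqrt n\,\|T-\psi(Q)-\ip h\eps\|_\theta\to0 .
\]
By \ref{A3}, $\ip{\hr}{X}$ is such an estimator, so $\limsup_nnR_n(K)$ is bounded in $K$. After passing to a subsequence, we may suppose that $nR_n(K)$ converges for each $K$. Define
\begin{equation}\label{eq:V}
V^\star=\lim_{K\to\infty}\lim_{n\to\infty}nR_n(K)<\infty .
\end{equation}
The Gaussian submodel $\RR Q^e$ gives $R_n(K)\ge\|\be\|^{-2}$, and $\|\be\|^2=O(n)$, so $V^\star>0$. By the triangle inequality, the weights of every uniformly asymptotically linear estimator satisfy
\begin{equation}\label{eq:lower}
\liminf_n n\|h\|^2\ge V^\star .
\end{equation}

{\bf Existence.} Choose $L=L_n\to\infty$ so slowly that $nR_n(L^2)\to V^\star$. Apply Theorem \ref{thm:main} at level $L$ with $K=L$, $\delta=L^{-1/2}$ and $R=R_n(L^2)+1/(nL)$. This gives $T^\star$ and $h^\star$ with $\limsup n\|h^\star\|^2\le V^\star$. On $\cQ_L$ the mean square of the remainder is $O(n^{-1}L^{-1/2})$. Hence $T^\star$ is uniformly asymptotically linear, and $n\|h^\star\|^2\to V^\star$ by \eqref{eq:lower}.

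{\bf Uniqueness and gain.} Let $T$ be uniformly asymptotically linear with weights $h$. For each real $c$, so is $T^\star+c(T-T^\star)$, with weights $h^\star+c(h-h^\star)$. By \eqref{eq:lower},
\[
\liminf_n\left\{2cn\ip{h^\star}{h-h^\star}+c^2n\|h-h^\star\|^2\right\}\ge0 .
\]
Dividing by $|c|$ and letting $c\to0$ from either side shows that $n\ip{h^\star}{h-h^\star}\to0$.

Let $\mathcal A$ be the linear space of sequences $u=u_n$ such that $n\|u\|^2$ is bounded and some estimator of $\ip u{\mu(Q)}$ has root mean squared error $o(n^{-1/2})$ uniformly on each $\cQ_K\times\cE$. We have $b_{\hr+u}=b_{\hr}+\ip u{\mu(\cdot)}$. By \ref{A3} and the identity in the proof of Lemma \ref{lem:decomp}, the possible weights are therefore exactly $\hr+\mathcal A$. It follows that $\hr-h^\star\in\mathcal A$ and that $h^\star$ is asymptotically orthogonal to $\mathcal A$.

{\bf Tests and intervals.} A lower bound on mean squared error does not by itself limit the power of a test. The next lemma closes this gap. Its proof, in Appendix A, applies Theorem \ref{thm:main} to a statistic built from the test.

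\begin{lemma}\label{lem:test}
Assume \ref{A1}--\ref{A4}, and let $V^\star$ be as in \eqref{eq:V}. Fix $\Delta>0$ and real $\zeta_0,\zeta_1$ with $\zeta_1-\zeta_0>\Delta/\sqrt{V^\star}$. There is $K$ such that, for all large $n$, no test $\chi:\RR^n\to[0,1]$ satisfies
\begin{equation}\label{eq:test}
\frac{E_\theta\,\chi(X+\Delta\be/\sqrt n)-\Phi(\zeta_1)}{\phi(\zeta_1)}\ \ge\ \frac{E_\theta\,\chi(X)-\Phi(\zeta_0)}{\phi(\zeta_0)}
\end{equation}
for all $\theta=(Q,F)\in\cQ_K\times\cE$ with $\psi(Q)=0$.
\end{lemma}

A test with size at most $\Phi(\zeta_0)$, and with power at least $\Phi(\zeta_1)$ whenever $\psi=\Delta/\sqrt n$, satisfies \eqref{eq:test}. This gives the power bound in Theorem \ref{thm:eff} below.

Next fix $x,\gamma>0$ and put $x_n=x/\sqrt n$. Suppose an estimator has $P_\theta(|T-\psi|<x_n)\ge2\Phi(x/\sqrt{V^\star})-1+\gamma$ throughout $\cQ_K\times\cE$. Let $U$ be an independent uniform variable on $[-2x_n/\gamma,2x_n/\gamma]$, and define $\chi(y)=P\{T(y+U\be)-U\ge x_n\}$. The laws of $U$ and $U+2x_n$ are within $\gamma/2$ in total variation. When $\psi(Q)=0$ we therefore have
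\begin{align*}
E_\theta\chi(X+2x_n\be)-E_\theta\chi(X)&\ge P_\theta\{-x_n\le T(X+U\be)-U<x_n\}-\gamma/2\\
&\ge2\Phi(x/\sqrt{V^\star})-1+\gamma/2 .
\end{align*}
Write the last expression as $2\Phi(\zeta_1)-1$. Then \eqref{eq:test} holds with $\zeta_0=-\zeta_1$ and $\Delta=2x$, which Lemma \ref{lem:test} excludes for suitable $K$ and large $n$.

{\bf Asymptotic normality.} The statistic $\hat b=\ip{h^\star}X-T^\star$ estimates $b_{h^\star}$ on $\cQ_1$ with root mean squared error at most $\eta_n=o(n^{-1/2})$. Under \ref{A5}, compare $Q=0$ with $Q=Q^i$ for Gaussian residuals. The estimand equals $0$ and $c_0h_i^\star$ at these points, and the likelihood ratio has second moment $\exp(c_0^2)$. The Cauchy--Schwarz inequality gives $c_0|h^\star_i|\le\{1+\exp(c_0^2/2)\}\eta_n$. Hence $\sum_i|\sqrt nh_i^\star|^3\to0$. By Lyapunov's theorem, the law of $\sqrt n(T^\star-\psi)$ is uniformly close, in the bounded Lipschitz metric, to a centered normal law with variance $n\sum_i(h^\star_i)^2\Var(\eps_i)\le V^\star+o(1)$.

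We have proved the following theorem.

\begin{theorem}\label{thm:eff}
Assume \ref{A1}--\ref{A4}, and suppose $nR_n(K)$ converges for each $K$, as it always does along a subsequence. Let $V^\star$ be given by \eqref{eq:V}.

\noindent{\bf Efficient estimator:} There is a uniformly asymptotically linear estimator $T^\star$ whose weights satisfy $n\|h^\star\|^2\to V^\star$. The weights $h$ of any other such estimator satisfy
\[
n\|h\|^2=V^\star+n\|h-h^\star\|^2+o(1).
\]

\noindent{\bf Efficiency gain:} The sequence $\hr-h^\star$ is the projection of $\hr$ onto $\mathcal A$, in the sense that it belongs to $\mathcal A$ and $n\ip{h^\star}{u}\to0$ for every $u\in\mathcal A$. The gain $n\|\hr\|^2-V^\star$ equals $n\|\hr-h^\star\|^2+o(1)$.

\noindent{\bf Bounds for all tests and estimators:} Fix $\alpha\in(0,1/2)$ and $\Delta,x,\gamma>0$. There is $K$ such that the following hold on $\cQ_K\times\cE$ for all large $n$. Every level-$\alpha$ test of $\psi=0$ has power at most
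\[
\Phi(\Delta/\sqrt{V^\star}-z_{1-\alpha})+\gamma
\]
at some $\theta$ with $\psi=\Delta/\sqrt n$. Every estimator $T$ has $P_\theta(\sqrt n|T-\psi|<x)\le2\Phi(x/\sqrt{V^\star})-1+\gamma$ at some $\theta$.

\noindent{\bf Wald inference:} Assume also \ref{A5}. Uniformly on each $\cQ_K\times\cE$, the interval $T^\star\pm z_{1-\alpha/2}\|h^\star\|$ has asymptotic coverage at least $1-\alpha$. The test that rejects when $T^\star>z_{1-\alpha}\|h^\star\|$ has asymptotic level $\alpha$. Its asymptotic power at $\psi=\Delta/\sqrt n$ is at least $\Phi(\Delta/\sqrt{V^\star}-z_{1-\alpha})$ whenever this number exceeds $1/2$.
\end{theorem}

The leading term $\ip{h^\star}{\eps}$ does not involve $Q$. If the model leaves the magnitude of the bias unrestricted, the same gain is therefore obtained at every magnitude.

\section{Efficiency Gain for Low-Rank and Sparse Bias}\label{sec:examples}
We illustrate how Theorem \ref{thm:main} turns crude lower bounds into sharp ones. Let the trial regression range over a linear model identified by the trial, and let $\tau_S$ be a linear combination of $p$ basis functions with coefficients $\beta$. After projecting the linear model out of the bias columns, we can write
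\[
X=m+D\beta+\eps,\qquad \psi=\ip{h^0}{m}+\ip\ell\beta .
\]
Here $m$ ranges over a subspace $\cL\subset\RR^n$, $h^0\in\cL$, and the columns of $D$ are orthogonal to $\cL$. Bias terms that are always included, as in a minimal working model, can be absorbed into $\cL$. The least squares variance is $\|h^0\|^2$ when $\beta$ is known, and
\[
\Vf=\|h^0\|^2+\ell^\top(D^\top D)^{-1}\ell
\]
when $\beta$ is unrestricted. The latter is the trial-only variance if the bias basis spans the linear model. In this section only, we assume that the eigenvalues of $D^\top D$ lie in $[1/\Lambda,\Lambda]$.

We consider sparse $\beta$, and $\beta$ that forms a matrix of low rank, such as a table of biases by site and risk group.

\begin{lemma}\label{lem:rates}
Suppose $r(h)\le\eta$, and put $u=\ell-D^\top h$. Then the projection of $h$ onto $\cL$ is within $\eta$ of $h^0$. If $\cQ_1$ allows all $\beta$ of rank at most one, then $\|u\|\le6\sqrt\Lambda\,\eta$. If $\cQ_1$ allows all $s$-sparse $\beta$, then $\|u_J\|\le6\sqrt\Lambda\,\eta$ for every set $J$ of at most $s^2$ coordinates.
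\end{lemma}

Here $u_J$ agrees with $u$ on $J$ and is zero elsewhere. The proof is in Appendix A.

For lower bounds it suffices to consider Gaussian residuals, so take $\kappa=1$, $K\ge16$ and $\delta=K^{-1/3}$. For any $R>R(K)$, Theorem \ref{thm:main} gives $h$ with $\|h\|\le(1+\delta)\sqrt R$ and $r(h)\le\eta=17\delta\sqrt R$. In the low-rank case let $J$ contain all coordinates. In the sparse case let it contain the $\min(s^2,p)$ coordinates with the largest $|u_j|$. Put $z=D(D^\top D)^{-1}(D^\top h+u_J)$. By Lemma \ref{lem:rates}, $h^0+z$ is within $\eta+6\Lambda\eta$ of the projection of $h$ onto the sum of $\cL$ and the column space of $D$. Thus
\begin{equation}\label{eq:ex}
\|h^0+z\|\le(1+120\Lambda\delta)\sqrt R,\qquad \ell-D^\top z=u-u_J .
\end{equation}
In the low-rank case $u_J=u$, so $\|h^0+z\|^2=\Vf$.

In the sparse case $\|u-u_J\|_\infty\le6\sqrt\Lambda\,\eta/s$. Define the variance of approximately balancing weights, as in \cite{jm}, by
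\[
\Vb(\omega)=\|h^0\|^2+\min\{\|z\|^2:\|\ell-D^\top z\|_\infty\le\omega\}.
\]
Then \eqref{eq:ex} bounds $\Vb(\omega)$ for every $\omega\ge6\sqrt\Lambda\,\eta/s$. To treat sparsity $k\to\infty$, take $s=\lfloor k/K\rfloor$, use $R(K)\le\Vf$, and let $K\to\infty$ slowly.

For an upper bound at sparsity $k$, let $z$ attain the minimum in $\Vb(\omega)$. Let $\tilde\beta$ keep the $k$ entries of the least squares estimator $\hat\beta$ that are largest in absolute value. Then $\|\tilde\beta-\hat\beta\|_\infty\le\|\hat\beta-\beta\|_\infty$, so $\|\tilde\beta-\beta\|_1\le4k\|\hat\beta-\beta\|_\infty$. The coordinates of $\hat\beta-\beta$ are sub-Gaussian with constant $\kappa\sqrt\Lambda$. Hence the estimator $\ip{h^0+z}{X}+\ip{\ell-D^\top z}{\tilde\beta}$ has root mean squared error at most $\Vb(\omega)^{1/2}+C\kappa\omega k\sqrt{\Lambda\log2p}$, with $C$ universal. These bounds prove the following result.

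\begin{theorem}\label{thm:ex}
Assume \ref{A2} and the model of this section.

\noindent{\bf Low rank:} For every $K\ge16$, every size of the matrix and every $\ell$, the minimax risk over biases of rank at most $K$ lies between $\Vf/(1+120\Lambda K^{-1/3})^2$ and $\Vf$.

\noindent{\bf Sparsity:} Let $k\to\infty$ with $\Lambda$ and $\kappa$ bounded. If $k\omega/\sqrt{\Vf}\to\infty$ and $k\omega'\sqrt{\log(2p)/\Vf}\to0$, then the minimax risk over $k$-sparse biases lies between $\Vb(\omega)-o(\Vf)$ and $\Vb(\omega')+o(\Vf)$.
\end{theorem}

To compare with the oracle, take $D^\top D=I$ and $\|\ell\|^2$ of the same order as $\Vf$. An oracle that knows the row and column spaces of $\beta$ has variance at most $\|h^0\|^2+K\|\ell\|_{\rm op}^2$. This can be arbitrarily close to $\|h^0\|^2$, yet for large $K$ almost none of the gain is available uniformly.

Under sparsity, $\Vb(\omega)=\|h^0\|^2+\sum_j(|\ell_j|-\omega)_+^2$. If all $|\ell_j|$ are equal, the whole gain is available when $k\ll\sqrt{p/\log p}$, and none of it when $k\gg\sqrt p$. The oracle keeps it until $k$ is of order $p$. The scale $\sqrt p$, and the role of the $s^2$ largest coordinates, are known from the rate theory of \cite{cct,xie}.

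\section{Discussion}\label{sec:discussion}
The principle of \cite{atmle}, that complexity rather than magnitude should govern the value of external data, has an exact uniform version. For any subadditive notion of complexity, an optimal procedure pools with fixed weights and corrects the resulting bias with negligible error. The weights are determined by the design and by the whole class of plausible biases. They need not resemble those of the oracle model at the true distribution. The theorem also gives a general justification for undersmoothing, which \cite{atmle} suggest as a safeguard: tune an estimator for a larger class, and then linearize it.

The results have several limitations. The order of the complexity and the variance bounds must be declared. Optimality is conditional on the design and refers to the worst case over the class, so another procedure can do better at particular distributions. In particular, nothing here contradicts the pointwise theory of A-TMLE. Inference for the population ATE must also account for the sampling of the covariates. The numerical constants are too large for use at realistic values of $K$, and we have not shown that the powers of $K$ are optimal.

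The main open problem is computational. Given the distribution of the decoys, the estimator only requires averaging $f$ over simulated data sets. It would be useful to know for which classes that distribution can be found efficiently, starting with sparse combinations of HAL basis functions.

\begin{thebibliography}{99}
\bibitem{kopp} A. Kopp-Schneider, S. Calderazzo and M. Wiesenfarth. Power gains by using external information in clinical trials are typically not possible when requiring strict type I error control. \emph{Biometrical Journal} 62 (2020).
\bibitem{atmle} M. van der Laan, S. Qiu, J. M. Tarp and L. van der Laan. Adaptive-TMLE for the average treatment effect based on randomized controlled trial augmented with real-world data. arXiv:2405.07186.
\bibitem{adml} L. van der Laan, M. Carone, A. Luedtke and M. van der Laan. Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544.
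\bibitem{leeb} H. Leeb and B. M. P\"otscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{Journal of Econometrics} 142 (2008).
\bibitem{karim} M. E. Karim. When does trial--real-world data fusion improve precision? Model auditing and selection-aware inference for Adaptive-TMLE. arXiv:2607.02787.
\bibitem{yao} Z. Yao and G. Yin. Functional minimax adaptation for robust augmentation of randomized trials with external controls. arXiv:2612.21641.
\bibitem{vdv} A. W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{donoho} D. L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22 (1994).
\bibitem{ak} T. B. Armstrong and M. Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica} 86 (2018).
\bibitem{cailow} T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Annals of Statistics} 32 (2004).
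\bibitem{cct} O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics} 45 (2017).
\bibitem{xie} J. Xie and D. Huang. Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.
\bibitem{vdg} S. van de Geer. On the asymptotic variance of the debiased Lasso. arXiv:1708.07986.
\bibitem{chlz} V. Chernozhukov, C. Hansen, Y. Liao and Y. Zhu. Inference for low-rank models. arXiv:2107.02602.
\bibitem{lehmann} E. L. Lehmann and J. P. Romano. \emph{Testing Statistical Hypotheses}, third edition. Springer, 2005.
\bibitem{efron} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Annals of Statistics} 9 (1981).
\bibitem{linden} J. Lindenstrauss. On nonlinear projections in Banach spaces. \emph{Michigan Mathematical Journal} 11 (1964).
\bibitem{lnw} Y. Li, H. L. Nguyen and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. \emph{Proceedings of the ACM Symposium on Theory of Computing} (2014).
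\bibitem{jm} A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research} 15 (2014).
\bibitem{hw} D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. \emph{Annals of Statistics} 49 (2021).
\bibitem{hal} M. van der Laan. A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. \emph{International Journal of Biostatistics} 13 (2017).
\end{thebibliography}

\section*{Appendix A: Proof of Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:compact}]
Let $Z\sim N(0,(v^2+t^2)I_n)$ be independent of $U_\nu$, so that $U_\nu+Z$ has the law of $X_{(\theta^\circ,\nu)}$. Let $L_x$ be the density of $N(tx,v^2I_n)$ with respect to the law of $Z$. The map $x\mapsto L_x(Z)$ is continuous into $L^2$ and does not depend on $\nu$. We have
\[
tG_\nu(x)=E\left[\{f(U_\nu+Z)-Ef(U_\nu+Z)\}L_x(Z)\right].
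\]
By \eqref{eq:f} and the Cauchy--Schwarz inequality, $t|G_\nu(x)|\le\sqrt R\,\|L_x\|_{L^2}$ and $t|G_\nu(x)-G_\nu(x')|\le\sqrt R\,\|L_x-L_{x'}\|_{L^2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
We first take $n=1$, with $Eg=0$ and $Eg^2=1$. By Jensen's inequality, the density of $\rho\eps+\xi$ satisfies
\[
E\phi(z-\rho\eps)=\phi(z)E\exp(\rho\eps z-\rho^2\eps^2/2)\ge\phi(z)\exp(-\rho^2/2).
\]
The coefficients $c_k$ of $g$ in the orthonormal Hermite basis therefore satisfy $\sum_kc_k^2\le\exp(\rho^2/2)$. Put
\[
u(x)=Eg(x+\xi)=\sum_{k\ge0}\frac{c_kx^k}{\sqrt{k!}}=c_0+c_1x+u_2(x).
\]
Then $E(g\mid\eps)=u(\rho\eps)$ and $E(g\xi)=Eu'(\rho\eps)$. The Cauchy--Schwarz inequality gives
\[
u_2(x)^2\le\tfrac12\exp(\rho^2/2)\,x^4\exp(x^2),\qquad \{u_2'(x)-\sqrt2c_2x\}^2\le\tfrac32\exp(\rho^2/2)\,x^4\exp(x^2).
\]
The sub-Gaussian tail bound implies $E\eps^{2j}\le2\,j!\,(2\kappa^2)^j$. With $y=2\kappa^2\rho^2\le1/8$,
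\[
E\{(\rho\eps)^4\exp(\rho^2\eps^2)\}\le2\sum_{j\ge0}(j+1)(j+2)y^{j+2}=\frac{4y^2}{(1-y)^3}\le24\kappa^4\rho^4 .
\]
Since $E\eps=0$, the quantity to be bounded equals
\[
u_2(\rho\eps)-Eu_2(\rho\eps)-\rho\eps\,E\{u_2'(\rho\eps)-\sqrt2c_2\rho\eps\}.
\]
Its $L^2$ norm is at most $\exp(\rho^2/4)(\sqrt{1/2}+\rho\sqrt{3/2})\sqrt{24}\,\kappa^2\rho^2\le6\kappa^2\rho^2$. Also $|E(g\xi)|\le1$. On centered functions, the operator $g\mapsto E(g\mid\eps)$ therefore has norm at most $\rho+6\kappa^2\rho^2\le q$, where $q=5\kappa\rho/2<1$.

For general $n$, let $g-Eg=\sum_{I\ne\emptyset}g_I$ be the Hoeffding decomposition in the independent variables $\rho\eps_i+\xi_i$. The pairs $(\eps_i,\xi_i)$ are independent, so conditional expectation given $\eps$ is the tensor product of the one-dimensional operators. Each of these preserves constants and maps centered functions to centered functions. Hence $E(g_I\mid\eps)$ lies in the Hoeffding subspace of $\eps$ indexed by $I$, and its mean square is at most $q^{2|I|}Eg_I^2$. Moreover $E(g\xi_i)=E(g_{\{i\}}\xi_i)$. By orthogonality, the left side of the lemma is at most
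\[
36\kappa^4\rho^4\sum_{|I|=1}Eg_I^2+q^4\sum_{|I|\ge2}Eg_I^2\le40\kappa^4\rho^4\Var(g).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decoy}]
We may assume $\theta^\circ\in\Theta_0$. Write $B_\lambda(\theta)$ and $H_\lambda(\theta)$ for the two integrals in the lemma. Consider the game in which one player chooses a distribution $\lambda$ on $\Theta_0^{K-1}$ and a vector $h$ in the convex hull of $H(\Theta_0^K)$. The other chooses $(\theta,\varsigma)\in\Theta_0\times\{-1,1\}$, and the loss is
\[
\varsigma\,t^{-1}B_\lambda(\theta)+\|H_\lambda(\theta)-h\| .
\]
The loss is continuous and convex in $(\lambda,h)$, which ranges over a compact convex set. By the minimax theorem, it suffices to achieve the stated bound on average under each prior on $(\theta,\varsigma)$.

Fix a prior. Let $\pi$ be its marginal law of $\theta$, and let $\pi_+$ and $\pi_-$ be the conditional laws given the sign, chosen arbitrarily if that sign has probability zero. Put $J=\lfloor K/3\rfloor\ge K/4$. Draw $k_+$ and $k_-$ independently and uniformly from $\{0,\ldots,J-1\}$. Let the decoys consist of $k_+$ draws from $\pi_+$, $k_-$ draws from $\pi_-$ and $J-1$ draws from $\pi$, all independent. Fill the remaining places with $\theta^\circ$. This defines $\lambda$.

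For $0\le k\le J$, let $\bar B(k)$ be the expectation of $B$ for a list of length $K$ with exactly $k$ draws from $\pi_+$, the other two groups drawn as above, and $\theta^\circ$ elsewhere. If $\theta\sim\pi_+$, replacing $\theta^\circ$ by $\theta$ adds one draw to the first group. By symmetry of $B$ and \eqref{eq:BH},
\[
\left|\int B_\lambda\,d\pi_+\right|=\left|\frac1J\sum_{k=0}^{J-1}\{\bar B(k+1)-\bar B(k)\}\right|=\frac{|\bar B(J)-\bar B(0)|}J\le\frac{8\sqrt R}K .
\]
The same holds for $\pi_-$. The first term of the loss thus has prior mean at most $8\sqrt R/(tK)$.

For the second term, let $\theta_1=\theta\sim\pi$, and let $\theta_2,\ldots,\theta_J$ be the third group of decoys. Let $\bar H(\theta_1,\ldots,\theta_J)$ be the expectation of $H$ over the first two groups, and choose $h=E\bar H$. The vectors $E(\bar H\mid\theta_j)-h$, $j\le J$, are the first-order Hoeffding components of $\bar H$. They are orthogonal, and by symmetry they have equal mean squares. Hence
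\[
\int\|H_\lambda(\theta)-h\|^2\,d\pi(\theta)\le\frac{E\|\bar H\|^2}J\le\frac{2R}J\le\frac{8R}K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hal}]
Assumptions \ref{A1} and \ref{A4} are immediate. Almost surely the $W_i$ are distinct, so each lies in a half-open box containing no other. The indicator of such a box has sectional variation norm at most $2^d$. Taking $m(w,a)$ to be $c_0\sigma_i$ times this indicator, with $\beta=0$, $\tau=0$ and $c_0$ small, gives \ref{A5}.

For \ref{A3} we use a duality argument for balancing weights, as in \cite{hw}. Let $m$ range over the symmetric convex class with $K=1$. Put $\mu_1(m)_i=S_im(W_i,A_i)/\sigma_i$, and define
\[
\tilde h_i=\frac{\sigma_iS_i(2A_i-1)}{n\,P(S=1,A=A_i\mid W=W_i)},\qquad Z_n(m)=\sqrt n\,\{\psi(m)-\ip{\tilde h}{\mu_1(m)}\}.
\]
Then $n\|\tilde h\|^2$ is bounded and $Z_n$ is a centered empirical process. Balls in sectional variation norm are uniformly bounded Donsker classes \cite{hal}. Hence $\sup_m|Z_n(m)|=O_P(1)$, and $Z_n$ is asymptotically equicontinuous for the $L^2(P_W)$ norms of $m(\cdot,0)$ and $m(\cdot,1)$. For fixed $L>0$, the minimax theorem gives
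\[
\min_h\left[n\|h\|^2+2L\sqrt n\sup_m|\psi(m)-\ip h{\mu_1(m)}|\right]=n\|\tilde h\|^2+\sup_m\left[2LZ_n(m)-\|L\mu_1(m)-\sqrt n\,\tilde h\|^2\right].
\]
The last bracket can be positive only if $\|\mu_1(m)\|=O_P(1)$. By positivity and the Glivenko--Cantelli property of the squared class, such $m$ have $L^2(P_W)$ norms that are uniformly $o_P(1)$. The last supremum is therefore at most $o_P(1)$.

Let $L\to\infty$ slowly. The minimizer $h$ vanishes outside the trial, satisfies $n\|h\|^2\le n\|\tilde h\|^2+o_P(1)$, and has maximal bias $o_P(n^{-1/2})$ over $m$. A fixed multiple of $(w,a)\mapsto a$ is among the functions $m$, so $\ip h\be=1+o_P(n^{-1/2})$. The weights $\hr=h/\ip h\be$ have no bias in the direction $Q^e$ and satisfy \ref{A3} in probability.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Suppose the lemma is false. Then along a subsequence there are $L=L_n\to\infty$ and tests $\chi$ satisfying \eqref{eq:test} with $K=L^2$. We work along this subsequence and build an estimator that contradicts \eqref{eq:V}.

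\emph{Step 1: weights from the test.} Put $\Delta_n=\Delta/\sqrt n$, $d=(\zeta_1-\zeta_0)/\Delta_n$, $\zeta(u)=\zeta_0+du$ and $w(u)=1/\phi(\zeta(u))$. Define
\[
f(x)=\int_0^{\Delta_n}w(u)\,\chi(x+u\be)\,du .
\]
The classes $\mathcal N_K=\{Q\in\cQ_{LK}:\psi(Q)=0\}$ satisfy \ref{A1}. Since $\sup|f|=O(n^{-1/2})$, the statistic $f$ estimates $\psi=0$ on them with $R=O(1/n)$. Apply Theorem \ref{thm:main} with $K=L$ and $\delta=L^{-1/2}$. It gives a statistic $G$ and a vector $h^\circ$, in the closed convex hull of the $H(\bt)$, such that
\begin{equation}\label{eq:G}
\sup_{\theta\in\mathcal N_1\times\cE}\|G(X)-\ip{h^\circ}\eps\|_\theta=o(n^{-1/2}).
\end{equation}

\emph{Step 2: the weights are short.} Fix a list $\bt$. Put $p(u)=E\chi(X_{\bt}+u\be)$ and $H_u=v^{-1}E\{\chi(X_{\bt}+u\be)\xi\}$. Then $H(\bt)=\int wH_u\,du$, and differentiating the Gaussian density gives $p'(u)=\ip{H_u}\be$. Let $N$ be standard normal, let $\Gamma(u)=p(u)-\Phi(\zeta(u))$, and set
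\[
I(u)=E(N+\zeta)_+-\zeta p=\phi(\zeta)-\zeta\,\Gamma .
\]
For every unit vector $y$ we have $\chi\cdot(\ip y\xi+\zeta)\le(\ip y\xi+\zeta)_+$. Taking expectations gives $v\|H_u\|\le I(u)$. Since $0\le p\le1$, we also have $I(u)\ge E(N-|\zeta(u)|)_+$.

Now $w'=d\zeta w$ and $p'=d\phi(\zeta)+\Gamma'$. Integration by parts yields
\[
\ip{H(\bt)}\be=\int_0^{\Delta_n}wp'\,du=\bigl[w\Gamma\bigr]_0^{\Delta_n}+d\int_0^{\Delta_n}wI\,du .
\]
The boundary term is nonnegative by \eqref{eq:test}, because the regression function of $X_{\bt}$ lies in $\mathcal N_L$. Consequently
\[
\ip{H(\bt)}\be\ge dv\|H(\bt)\|,\qquad \ip{H(\bt)}\be\ge c_1:=\int_{\zeta_0}^{\zeta_1}\frac{E(N-|z|)_+}{\phi(z)}\,dz>0 .
\]
These inequalities define a closed convex set, so they hold for $h^\circ$. The vector $h=h^\circ/\ip{h^\circ}\be$ therefore satisfies $\ip h\be=1$ and
\begin{equation}\label{eq:short}
\limsup\sqrt n\,\|h\|\le\frac\Delta{\zeta_1-\zeta_0}<\sqrt{V^\star}.
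\end{equation}
By \eqref{eq:G}, $\hat b(x)=\ip hx-G(x)/\ip{h^\circ}\be$ estimates $b_h$ on $\mathcal N_1\times\cE$ with root mean squared error $o(n^{-1/2})$.

\emph{Step 3: extension to nonzero effects.} Fix $K$, and let $L\ge K$ and $Q\in\cQ_K$. By \ref{A4}, $Q'=Q-\psi(Q)Q^e$ belongs to $\mathcal N_1$. Also $b_h(Q')=b_h(Q)$, because $\ip h\be=1$. Let $\tilde\psi=\ip{\hr}X$ and $a_n=\psi(Q)-\tilde\psi$, so that $X-\tilde\psi\be=\mu(Q')+\eps+a_n\be$. Define
\[
\tilde b(X)=\sqrt2\,E\left[\hat b\left(\frac{X-\tilde\psi\be+\xi}{\sqrt2}\right)\Bigm|X\right],
\]
with value zero where the integral does not converge. Put
\[
Z=\sqrt2\,\hat b\left(\frac{\mu(Q')+\eps+\xi}{\sqrt2}\right)-b_h(Q').
\]
We have $Q'/\sqrt2\in\mathcal N_1$, and the law of $(\eps+\xi)/\sqrt2$ is in $\cE$. Hence $EZ^2=o(1/n)$ uniformly. Given $\eps$, the number $a_n$ is fixed. A Gaussian change of measure and the Cauchy--Schwarz inequality show that, almost surely,
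\[
|\tilde b(X)-b_h(Q)|=\left|E\left[Z\exp\left(a_n\ip\be\xi-a_n^2\|\be\|^2/2\right)\bigm|\eps\right]\right|\le\exp(a_n^2\|\be\|^2/2)\,\{E(Z^2\mid\eps)\}^{1/2}.
\]
By \ref{A3}, $a_n\|\be\|=O_P(1)$. Thus $T=\ip hX-\tilde b(X)$ satisfies $T-\psi=\ip h\eps+o_P(n^{-1/2})$, uniformly on $\cQ_K\times\cE$.

\emph{Step 4: truncation.} Let $[\,\cdot\,]_M$ denote truncation to $[-M,M]$, and put $T_M=\tilde\psi+n^{-1/2}[\sqrt n(T-\tilde\psi)]_M$. Truncation is bounded and Lipschitz, so
\[
\sqrt n(T_M-\psi)=\sqrt n\ip{\hr}\eps+\left[\sqrt n\ip{h-\hr}\eps\right]_M+o(1)
\]
in $L^2$, uniformly on $\cQ_K\times\cE$. The variable being truncated has bounded fourth moment by \ref{A2}, and $|[y]_M-y|\le y^2/M$. It follows that
\[
\lim_n\sqrt{nR_n(K)}\le\limsup\sqrt n\,\|h\|+O(1/M).
\]
Letting $M\to\infty$ and then $K\to\infty$ contradicts \eqref{eq:short}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rates}]
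We restrict to Gaussian residuals and note that $b_h=\ip{h-h^0}m-\ip u\beta$. With $\beta=0$ and $m$ free in $\cL$, the minimax root mean squared error is the length of the projection of $h-h^0$ onto $\cL$. This proves the first claim.

Now take $m=0$. Consider a prior on the allowed $\beta$ with $E\exp\ip\beta{\beta'}\le4$, where $\beta'$ is an independent copy. This expectation is the second moment, under $N(0,I_p)$, of the likelihood ratio of the mixture of the laws $N(\beta,I_p)$. The law $N(D\beta/\sqrt\Lambda,I_n)$ is obtained from $N(\beta,I_p)$ by applying $D/\sqrt\Lambda$ and adding independent noise. Its mixture therefore obeys the same bound.

Suppose $\hat b$ has root mean squared error at most $\eta'$. Then $E\hat b^2\le\eta'^2$ at $\beta=0$, so the mean of $\hat b$ under the mixture is at most $2\eta'$ in absolute value. That mean is also within $\eta'$ of $-E\ip u\beta/\sqrt\Lambda$. Letting $\eta'\downarrow\eta$ gives
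\[
|E\ip u\beta|\le3\sqrt\Lambda\,\eta .
\]
It remains to find such priors with $E\ip u\beta=\|u\|/2$ and $E\ip u\beta=\|u_J\|/2$, respectively. We may assume these norms are positive.

For rank one, write the singular value decomposition $u/\|u\|=\sum_kd_kx_ky_k^\top$, so that $\sum_kd_k^2=1$. With independent random signs $\varsigma_k$, let
\[
\beta=\frac12\Bigl(\sum_k\sqrt{d_k}\,\varsigma_kx_k\Bigr)\Bigl(\sum_k\sqrt{d_k}\,\varsigma_ky_k\Bigr)^\top .
\]
Then $E\beta=u/(2\|u\|)$ and $\ip\beta{\beta'}=Z^2/4$, where $Z=\sum_kd_k\varsigma_k\varsigma_k'$. For an independent standard normal $N$,
\[
E\exp(Z^2/4)=E\exp(ZN/\sqrt2)\le E\exp(N^2/4)=\sqrt2 .
\]

For sparsity, put $q_j=|u_j|/(2\|u_J\|)$ for $j\in J$. Then $\max_jq_j\le1/2$, $\sum_jq_j\le s/2$ and $\sum_jq_j^2=1/4$. Sort the $q_j$ in decreasing order and deal them cyclically into $s$ blocks. Each block has sum at most $\max_jq_j+s^{-1}\sum_jq_j\le1$. Independently in each block, select the index $j$ with probability $q_j$, and select no index with the remaining probability. Set $\beta_j=\operatorname{sign}(u_j)$ at the selected indices and zero elsewhere. Then $\beta$ is $s$-sparse, $E\ip u\beta=\|u_J\|/2$, and
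\[
E\exp\ip\beta{\beta'}=\prod_{\text{blocks}}\Bigl\{1+(\mathrm e-1)\sum_{j\in\text{block}}q_j^2\Bigr\}\le\exp\{(\mathrm e-1)/4\}<4 .\qedhere
\]
\end{proof}

\end{document}
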